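# Accuracy-Aware Data Exploration under Pure Differential Privacy at Nearly the Offline Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst who explores a sensitive table chooses each query after seeing earlier answers. The APEx system of Ge, He, Ilyas and Machanavajjhala lets the analyst attach an error tolerance to every query. Its main theorem bounds the privacy loss of the interaction by the sum of the costs of the individual queries. This sum can be exponentially larger than the cost of answering the same queries in one batch.

We give an engine with the same pure privacy guarantee whose loss after $t$ adaptively chosen predicates is $O(\gamma_2(Q)\log N\log^3(t/\beta))$. Here $Q$ is the matrix of the predicates actually asked, scaled by their tolerances, $\gamma_2$ is the factorization norm, $N$ is the domain size, and $\beta$ bounds the probability that any answer misses its tolerance. For workload counting queries and small budgets, even a mechanism that knows $Q$ in advance must pay $\Omega(\gamma_2(Q))$. The factor $\log N$ is necessary up to $\log\log N$ factors.

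## 1 Introduction

Data owners who open a table to outside analysts need a bound on what is revealed about any one record. Analysts need answers of known accuracy. APEx [10] serves both: it converts each query and tolerance into a private mechanism, and charges that mechanism's cost to a budget $B$. Its main theorem [10, Theorem 6.2] states that for every transcript $\mathbb T_i$ of $i$ interactions and all neighboring tables $D,D'$,

$$B_i=\sum_{j\le i}\epsilon_j\le B,\qquad \Pr[\mathbb T_i\mid D]\le e^{B_i}\Pr[\mathbb T_i\mid D'],$$

where $\epsilon_j$ is the realized cost of query $j$.

### 1.1 The Challenge and The Problem

Summing costs ignores what the queries have in common. Asked one at a time, $t$ range counts with tolerance $\alpha$ cost $\Omega(t/\alpha)$. Asked together, they cost $\mathrm{polylog}(t)/\alpha$. We want an interactive engine to pay nearly the batch price on every query sequence, without being told anything about that sequence.

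Nikolov, Tang and Ullman [21] achieved this up to logarithmic factors under $(\epsilon,\delta)$-privacy, for queries that do not depend on earlier answers. Nikolov and Tang [20] have since taken up adaptive queries. The guarantee of APEx is pure, so it must hold on every transcript, however unlikely. This conflicts with adaptivity. Sharing noise between queries lets the analyst aim a query at the noise, and the tests that detect such queries leak heavily on rare transcripts.

Appendix B compares our result with these and other works.

### 1.2 Contributions and Solution Overview

- We keep both conclusions of the APEx theorem and reduce $B_i$ to $O(\gamma_2(Q)\log N\log^3(t/\beta))$, independently of the size of the table (Theorem 6.1). The original theorem is a special case. To our knowledge, this is the first polylogarithmic competitive guarantee for adaptive counting queries under pure privacy.
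- The main tool is a mechanism that stays accurate under adaptive queries and whose log-likelihood has a lower-bounded second derivative on *every* transcript (Section 5.2). This property yields pure privacy at an extra factor of about $\sqrt{\log N}$.
- Together with known lower-bound arguments, which we reprove in the form needed, this shows that the best competitive ratio under pure privacy is $\log N$, up to factors polylogarithmic in $t/\beta$ (Section 7).

### 1.3 Organization

Sections 2 and 3 fix notation, queries and accuracy. Section 4 describes the engine and Section 5 its two components. Section 6 proves the main theorem, and Section 7 compares its cost with the offline optimum. Section 8 concludes. The remaining proofs are in Appendix A.

## 2 Preliminaries and Background

Records come from a public domain of finite size $N\ge3$. A table $D$ is identified with its histogram $x\in\mathbb Z_{\ge0}^N$. Two tables are *neighbors* if their histograms differ by one in a single coordinate. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-private if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$ for all neighbors and all events $E$. Privacy is *pure* if $\delta=0$.

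A *standalone mechanism* uses fresh randomness and returns an answer $\omega$ with a cost $\epsilon\le\epsilon^u$, where $\epsilon^u$ is public. It must satisfy

$$\Pr[\mathcal M(D)=(\omega,\epsilon)]\le e^{\epsilon}\Pr[\mathcal M(D')=(\omega,\epsilon)].$$

This is the property of the mechanisms of [10] that its main theorem uses. For continuous outputs, such inequalities refer to densities.

Write $\|\cdot\|$ for the Euclidean norm and $\|A\|_{1\to2}$ for the largest norm of a column of $A$. The *factorization norm* is

$$\gamma_2(Q)=\min\{\|A\|_{1\to2}\;:\;Q=LA,\ \text{all rows of $L$ have norm at most }1\}.$$

It is a norm, it is at least every $|Q_{ja}|$, and it does not decrease when rows are added. We call $A$ a *strategy*, as in the matrix mechanism [15].

## 3 Queries and Accuracy

We use the three query types of [10]. Each consists of a list of predicates $\phi\in\{0,1\}^N$, with counts $\langle\phi,x\rangle$, and a tolerance $\alpha>0$.

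- A *workload counting query* (WCQ) asks for all counts, each with error less than $\alpha$.
- An *iceberg query* (ICQ) asks which counts exceed a threshold. Only counts within $\alpha$ of the threshold may be mislabeled.
- A *top-$k$ query* (TCQ) asks for the $k$ largest counts. Only counts within $\alpha$ of the $k$-th largest may be mislabeled.

Each nonzero predicate gives a *row*: $q=\phi/\alpha$ for a WCQ or ICQ, and $q=2\phi/\alpha$ for a TCQ. Suppose every $\langle q,x\rangle$ is estimated with error less than 1. Then reporting, thresholding or sorting the estimated counts meets the tolerance. For a TCQ, this holds because two counts more than $\alpha$ apart cannot change order.

The engine takes one parameter $\beta\in(0,1/2]$, which bounds the probability that *any* answer computed from shared noise misses its tolerance. This is a joint guarantee for the whole exploration. It is not conditional on earlier answers.

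## 4 System Overview

The engine can answer a query with a standalone mechanism, as APEx does, or with a *shared mechanism*. A *routing rule* makes this choice from the new query and the earlier transcript. The rule that always chooses the shared mechanism is allowed.

**Accuracy Translator.** The shared mechanism has two parts. A deterministic procedure grows a strategy $A$ and writes each row as $q=A^\top\ell$ with $\|\ell\|\le1$. An *oracle* with parameters $(\Gamma,h)$ then estimates $\langle\ell,Ax\rangle=\langle q,x\rangle$.

**Privacy Analyzer.** An oracle is paid for once, when it starts, at the price

$$\mathrm{cost}(\Gamma,h)=500\,\Gamma\,h^{5/2}\sqrt{h+\ln N}.$$

**Algorithm 1 (engine).** Set $B_0=0$. Handle query $i$ as follows.

1. If it is routed to a standalone mechanism, deny it when $B_{i-1}+\epsilon^u>B$. Otherwise run the mechanism and return its answer and cost $\epsilon_i$.
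2. If it is routed to the shared mechanism:
   - Pass its rows to Algorithm 2. Let $t$ be the total number of rows passed so far.
   - Let $\Gamma$ and $h$ be the least integer powers of two with $\Gamma\ge\|A\|_{1\to2}$ and $h\ge\log_2(4t/\beta)$.
   - Put $\epsilon_i=0$ if the current oracle has parameters $(\Gamma,h)$. Otherwise put $\epsilon_i=\mathrm{cost}(\Gamma,h)$.
   - If $B_{i-1}+\epsilon_i>B$, undo the changes to the strategy and to $t$, and deny the query.
   - Otherwise, start a fresh oracle if $\epsilon_i>0$, and answer the rows with Algorithm 3.
3. Set $B_i=B_{i-1}+\epsilon_i$, with $\epsilon_i=0$ for a denied query.

## 5 Accuracy Translator

### 5.1 Growing the Strategy

Rows may be appended to $A$ but never changed, and earlier vectors $\ell$ are padded with zeros. This is the online factorization problem of [21]. We maintain $M=A^\top A$.

**Algorithm 2 (strategy).** Let $k=\lceil\ln N\rceil$. When the first row $q_1$ arrives, set $\mu=\|q_1\|_\infty^2$, $A=\sqrt\mu\,I$ and $M=\mu I$. For each row $q$, including the first, repeat the following while $q^\top M^{-1}q>1$.

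1. Let $P=\mathrm{diag}(M_{aa}^k)$. Let $M(\lambda)$ be the positive definite solution $X$ of $XPX=MPM+\lambda qq^\top$.
2. Take the least $\lambda>0$ at which $q^\top M(\lambda)^{-1}q=1$, or $M(\lambda)_{aa}=(1+\frac1{4k})M_{aa}$ for some $a$.
3. Append the rows of $(M(\lambda)-M)^{1/2}$ to $A$, and set $M=M(\lambda)$.

Then return $\ell=AM^{-1}q$.

**Theorem 5.1.** *Algorithm 2 terminates on every row, with $A^\top\ell=q$ and $\|\ell\|\le1$. If $Q$ is the matrix of rows received so far, then $\|A\|_{1\to2}\le12\,\gamma_2(Q)\sqrt{\ln N}$.*

The proof is in Appendix A.1.

### 5.2 Translation for Adaptive Queries

Adding Gaussian noise to $Ax$ once is not enough, since the analyst can choose $\ell$ parallel to the noise. The oracle therefore tests each new direction. If the noise is large in that direction, it measures the direction again at a deeper *level*. Each level has at most half the dimension of the previous one, so few levels are needed.

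Let $h\ge4$ be an integer, and put

$$\sigma=\frac1{8h^{3/2}},\quad n=4^h,\quad p=\frac{5^{-h}}N,\quad \kappa=\frac{15h\Gamma}\sigma,\quad \eta=\kappa\sqrt{2(\ln(1/p)+2)}.$$

The oracle makes two secret choices when it starts. With high probability neither has any effect. Their purpose is to control unlikely transcripts.

**Secret perturbation.** Independently for each $a$, let $z_a=0$ with probability $1-p$. Otherwise draw $z_a$ from the density $\frac\eta2e^{-\eta|z|}$. The oracle works with $y=A(x+z)$.

**Secret blinding.** Tests are numbered $\tau=1,2,\dots$, and test $\tau$ has a unit direction $w_\tau$. For $r=1,\dots,h$ let $\rho_r=2^{-r}$. A *word of scale $r$* is a sequence of $4^r$ symbols. Each symbol is blank or is a pair $(\tau,\pm)$ with $\tau\le n$. The word defines

$$\hat v_\tau=\rho_r\sum_{\text{symbols }(\tau',\pm)\text{ with }\tau'\le\tau}\pm w_{\tau'},$$

and it *covers* test $\tau$ if $|\langle w_\tau,\hat v_\tau\rangle|>2\rho_r$. Each word of scale $r$ is independently *active* with probability $\pi_r=(2n+1)^{-2\cdot4^r}$. A test is *blinded* if an active word covers it.

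**Algorithm 3 (oracle).** For $j=1,\dots,h+1$, keep an orthonormal list with span $V_j$, the orthogonal projection $\Pi_j$ onto $V_j$, and a vector $Y_j\in V_j$. The lists start empty. To *measure $w$ at level $j$*, append $w$ to list $j$ and add $(\langle w,y\rangle+\sigma g)w$ to $Y_j$, where $g$ is a fresh standard Gaussian. On input $\ell$:

1. If $\ell\notin V_1$, measure the unit vector along $\ell-\Pi_1\ell$ at level 1.
2. For $j=1,\dots,h$, let $u_j=\Pi_j\ell-\Pi_{j+1}\ell$. If $u_j\neq0$, *test* $w=u_j/\|u_j\|$ as follows.
   - Put $d=\langle w,Y_j-y\rangle/\sigma$ and $\zeta=e^{-5h}\cosh d$.
   - The test *fires* with probability $\psi=\zeta/(1+\zeta)$, or with probability $1/n$ if it is blinded.
   - If it fires, measure $w$ at level $j+1$ and reset $u_j=0$.
3. Return $\sum_{j\le h}\langle u_j,Y_j\rangle$.

A direction tested at level $j$ lies in $V_j$ and is orthogonal to $V_{j+1}$. So the lists stay orthonormal and $V_1\supseteq V_2\supseteq\cdots$ on every run.

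The *record* of an oracle consists of its inputs, measured values and test outcomes. It determines all directions and all answers. Its *likelihood* is the product of the densities of the measured values and the probabilities of the test outcomes, averaged over the secret choices.

**Theorem 5.2.** *Suppose the oracle receives fewer than $2^h$ vectors, each of norm at most 1, and that $\|A\|_{1\to2}\le\Gamma$ whenever it is used.*

*(a) With probability at least $1-6\cdot5^{-h}$, every answer differs from $\langle\ell,Ax\rangle$ by less than 1. This holds even if the inputs are chosen adaptively with knowledge of $x$ and of the record so far.*

*(b) The likelihoods of any record under two neighboring tables are within a factor $e^{\mathrm{cost}(\Gamma,h)}$.*

The proof is in Appendices A.2–A.4. The difficulty in (b) is a long run of tests that were likely to fire and did not, since such a record can be very sensitive to $y$. We show that blinding by a single word explains such a record better than chance does, and blinded tests do not depend on $y$.

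## 6 Privacy Analysis

### 6.1 Overall Privacy Guarantee

As in [10], the transcript $\mathbb T_i$ lists the first $i$ queries with their tolerances, answers and charges. The analyst chooses each query from the earlier transcript, possibly at random. For a matrix $Q$ with $t\ge1$ rows, let

$$U(Q)=C\,\gamma_2(Q)\,\ln N\,\ln^3(t/\beta),$$

where $C$ is a sufficiently large absolute constant. Put $U=0$ for the empty matrix.

**Theorem 6.1 (main theorem).** *For every budget $B$, analyst and routing rule, Algorithm 1 satisfies the following.*

1. *$B_i\le B$ for all $i$.*
2. *$\Pr[\mathbb T_i\mid D]\le e^{B_i}\Pr[\mathbb T_i\mid D']$ for all transcripts $\mathbb T_i$ and all neighbors $D,D'$.*
3. *On every table, with probability at least $1-\beta$, all answers ever given by the shared mechanism meet their tolerances.*
4. *If $Q_i$ is the matrix of rows answered by the shared mechanism during the first $i$ queries, then*
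$$B_i\le U(Q_i)+\sum_{j\le i\ \text{standalone}}\epsilon_j .$$

Routing every query to a standalone mechanism recovers the theorem of [10]. Routing every query to the shared mechanism gives $B_i\le U(Q_i)$.

*Proof.* (1) is enforced before each query is answered.

Each oracle meets the hypotheses of Theorem 5.2. Indeed, $\log_2(4t/\beta)\ge3$ forces $h\ge4$. The oracle is used only while $t\le\beta2^h/4$ and $\|A\|_{1\to2}\le\Gamma$.

(2) Extend the transcript by the records of all oracles. Routing, denials, the strategy and the parameters $(\Gamma,h)$ are determined by the earlier transcript and the new query. Different oracles make independent secret choices. The density of an extended transcript is therefore a product of three kinds of factors.

- The analyst's choices contribute the same factor under $D$ and $D'$.
- Each standalone run contributes a factor that changes by at most $e^{\epsilon_j}$.
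- Each oracle contributes the likelihood of its record. By Theorem 5.2(b), this changes by at most the exponential of the price paid when the oracle started.

The product changes by at most $e^{B_i}$. Since $B_i$ is determined by $\mathbb T_i$, integrating out the records proves (2).

(3) Consider an oracle started when the row count is $t$. Conditionally on the past, it fails with probability at most $6\cdot5^{-h}\le6(\beta/4t)^2\le3\beta/(8t^2)$. Different oracles start at different values of $t$, and $\sum_t3/(8t^2)<1$. When no oracle fails, Section 3 shows that all tolerances are met.

(4) The parameters $\Gamma$ and $h$ never decrease, and at least one of them doubles at each restart. So each oracle costs at least twice as much as its predecessor, and the total is at most $2\,\mathrm{cost}(\Gamma,h)$ for the current pair.

Let $\Lambda=\ln(t/\beta)$. Then $h=O(\Lambda)$, and $\Gamma\le24\gamma_2(Q_i)\sqrt{\ln N}$ by Theorem 5.1. The total is therefore

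$$O\Big(\gamma_2(Q_i)\,\Lambda^{5/2}\sqrt{\ln N\,(\Lambda+\ln N)}\Big),$$

which is at most $U(Q_i)$ when $C$ is large enough. ∎

The bound in (4) also applies to a tentative charge. So if every query is routed to the shared mechanism, none is denied while the rows asked so far satisfy $U(Q)\le B$.

The engine can also stay within a factor of two of the worst-case charges of APEx.

**Corollary 6.2.** *Let $E_i=\sum_{j\le i}\epsilon_j^u$ be the sum of the worst-case costs of the standalone mechanisms for the first $i$ queries. Let $U_i$ be the value of $U$ on all rows of these queries. Some routing rule gives $B_i\le2\min\{E_i,U_i\}$ for all $i$.*

*Proof.* Route query $j$ to its standalone mechanism exactly when $E_j\le U_j$. Both sequences are nondecreasing. If $j\le i$ is the last standalone query, the standalone charges total at most $E_j=\min\{E_j,U_j\}$. If $j\le i$ is the last shared query, the shared charges total at most $U_j=\min\{E_j,U_j\}$. ∎

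## 7 Cost Evaluation

This section concerns sequences of WCQs, all routed to the shared mechanism.

**Comparison with APEx.** Consider $t$ adaptively chosen range counts on one attribute, each with tolerance $\alpha$. Their endpoints cut the domain into at most $2t+1$ intervals. A binary tree on these intervals gives $\gamma_2(Q)=O(\log(2t))/\alpha$. The loss is thus $O(\log N\log^4(t/\beta)/\alpha)$, compared with $\Omega(t/\alpha)$ for APEx. The engine is not told that the queries are ranges.

**Comparison with the offline optimum.** Let $\epsilon_{\rm off}(Q)$ be the infimum of the $\epsilon$ for which some $(\epsilon,0)$-private mechanism, designed for $Q$, estimates $Qx$ within 1 in every coordinate with probability at least $3/4$ on every table. The next bound is a version of the lower bound of Edmonds, Nikolov and Ullman [8].

**Theorem 7.1.** *Let $Q$ have $t$ rows and let $\epsilon+\delta\le1/8$. Suppose an $(\epsilon,\delta)$-private mechanism satisfies $\Pr[\|\mathcal M(x)-Qx\|_\infty\le1]\ge3/4$ on every table. Then $\gamma_2(Q)=O(\epsilon+\delta\sqrt t)$.*

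The proof is in Appendix A.5. Together with Theorem 6.1, it shows that whenever $\epsilon_{\rm off}(Q_i)<1/8$,

$$B_i=O\big(\log N\,\log^3(t/\beta)\big)\cdot\epsilon_{\rm off}(Q_i).$$

The same ratio holds against offline $(\epsilon,\delta)$-private mechanisms with $\epsilon\le1/16$ and $\delta\le\epsilon/\sqrt t$.

**Dependence on the domain.** The binary search argument of Bun, Steinke and Ullman [3, Theorem 1.3] shows that the factor $\log N$ is nearly optimal.

**Theorem 7.2.** *Let $N=2^t$ with $t\ge3$, and let $\alpha$ be a positive integer. There is an analyst who asks $t$ single-predicate WCQs with tolerance $\alpha$ such that:*

*(a) On every run, $\gamma_2(Q)=O(\log t)/\alpha$ and $\epsilon_{\rm off}(Q)=O(\log^3t)/\alpha$.*

*(b) Suppose an engine satisfies part 2 of Theorem 6.1 and, on every table, answers all these queries within tolerance with probability at least $1/2$. Then on some table it has $B_t\ge\ln(N/4)/(2\alpha)$ with probability at least $1/4$.*

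The proof is in Appendix A.6. For $t=\log_2N$ and constant $\beta$, the best competitive ratio is therefore between $\Omega(\log N/(\log\log N)^3)$ and $O(\log N\,(\log\log N)^3)$.

## 8 Conclusions

Adaptive exploration under pure differential privacy can be done at nearly the cost of the best offline mechanism for the queries that were actually asked. The ratio is $\log N$, up to factors polylogarithmic in $t/\beta$.

The result is asymptotic: the constants are large, and the engine works with $N\times N$ matrices. We do not know the best power of $\log(t/\beta)$. Our optimality statements concern WCQs and accuracy on tables of all sizes. Iceberg queries, top-$k$ queries and small tables can admit cheaper mechanisms.

## A Theorems and Proofs

### A.1 The Strategy (Theorem 5.1)

**Each step is well defined.** We have

$$M(\lambda)=P^{-1/2}\big(P^{1/2}(MPM+\lambda qq^\top)P^{1/2}\big)^{1/2}P^{-1/2}.$$

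This is continuous in $\lambda$ and equals $M$ at $\lambda=0$. It is nondecreasing in the semidefinite order, because the square root is operator monotone. Also $\mathrm{tr}(PM(\lambda))\to\infty$, so the chosen $\lambda$ exists.

Use primes for values after a step, and write $m_a=M_{aa}$. Then

$$M'\succeq M,\qquad q^\top M'^{-1}q\ge1,\qquad m_a\le m_a'\le(1+\tfrac1{4k})m_a .$$

For symmetric $X$ and positive definite $S$, expanding $(X-S)S^{-1}(X-S)\succeq0$ gives

$$XS^{-1}X\succeq2X-S.\tag{1}$$

Let $K=\sum_am_a^{k+1}=\mathrm{tr}(PM)$. The equation defining $M'$ and (1) give

$$\lambda\le\lambda\,q^\top M'^{-1}q=\mathrm{tr}(PM')-\mathrm{tr}(PMM'^{-1}M)\le2\sum_am_a^k(m_a'-m_a)\le\frac{2(K'-K)}{k+1}.\tag{2}$$

**A potential.** Stop after any finite number of steps, and use bars for the values at that moment. Let $\gamma=\gamma_2(Q)$, and let $M^*=A^{*\top}A^*$ for an optimal strategy $A^*$ for $Q$. Then $M^*_{aa}\le\gamma^2$, and $M^*\succeq qq^\top$ for every row $q$ of $Q$.

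Fix $S=M^*+\bar M/4$ and consider $\Phi=\mathrm{tr}(S^{-1}MPM)$, where $P=\mathrm{diag}(m_a^k)$. Up to the stopping moment we have $q^\top S^{-1}q\le1$. We also have $MS^{-1}M\preceq4M$, because $S\succeq M/4$. Hence

$$\Phi'-\Phi=\lambda\,q^\top S^{-1}q+\sum_a(m_a'^k-m_a^k)(M'S^{-1}M')_{aa}\le\lambda+4\sum_a(m_a'^k-m_a^k)m_a'.$$

Moreover,

$$(m_a'^k-m_a^k)m_a'\le(1+\tfrac1{4k})\int_{m_a}^{m_a'}ku^k\,du=\frac{k+1/4}{k+1}\,(m_a'^{k+1}-m_a^{k+1}).$$

With (2), this gives $\Phi'-\Phi\le(4-\frac1{k+1})(K'-K)$. The initial values satisfy $\Phi_0\le4K_0$, so

$$\bar\Phi\le4\bar K-\frac{\bar K-K_0}{k+1}.$$

In the other direction, (1) applied with $4S$ gives $\bar MS^{-1}\bar M\succeq8\bar M-16S=4\bar M-16M^*$. Thus

$$\bar\Phi\ge4\bar K-16\gamma^2\sum_a\bar m_a^k.$$

Since $\mu\le\gamma^2$ and $\bar m_a\ge\mu$, we also have $K_0=N\mu^{k+1}\le\gamma^2\sum_a\bar m_a^k$. Combining these bounds and applying Hölder's inequality,

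$$\bar K\le(16k+17)\gamma^2\sum_a\bar m_a^k\le(16k+17)\gamma^2N^{1/(k+1)}\bar K^{k/(k+1)}.$$

Therefore $\max_a\bar m_a\le\bar K^{1/(k+1)}\le e(16k+17)\gamma^2\le144\gamma^2\ln N$.

**Termination.** A step that does not finish its row multiplies some $m_a$ by $1+\frac1{4k}$. By the bound just proved, this happens finitely often. At the end, $A^\top\ell=q$ and $\|\ell\|^2=q^\top M^{-1}q\le1$. ∎

### A.2 Accuracy of the Oracle (Theorem 5.2(a))

There are at most $(h+1)2^h\le n$ measurements and at most $n$ tests. Note that $ne^{-3h}\le5^{-h}$. We exclude four events.

- *Some $z_a$ is nonzero.* This has probability at most $Np=5^{-h}$.
- *Some word is active.* There are $(2n+1)^{4^r}$ words of scale $r$, so this has probability at most $\sum_r(2n+1)^{-4^r}\le5^{-h}$.
- *Some Gaussian has $g^2>6h$.* This has probability at most $2ne^{-3h}\le2\cdot5^{-h}$.
- *Some unblinded test fires with $d^2\le12h$, or fails to fire with $|d|\ge8h$.* In the first case $|d|\le2h$ and $\psi\le e^{-3h}$. In the second, $1-\psi\le1/\zeta\le2e^{-3h}$. These bounds hold conditionally on the past, so the total is at most $2\cdot5^{-h}$.

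Suppose none of these events occurs. Then $y=Ax$ and $Y_j=\Pi_jy+\sigma G_j$, where $\|G_j\|^2\le6h\dim V_j$.

A test at level $j$ has $d=\langle w,G_j\rangle$. Later additions to $G_j$ are orthogonal to $w$ and do not change this value. The directions that fired at level $j$ form an orthonormal basis of $V_{j+1}$, and each has $d^2>12h$. Bessel's inequality gives

$$12h\dim V_{j+1}\le\|G_j\|^2\le6h\dim V_j .$$

Since $\dim V_1<2^h$, it follows that $V_{h+1}=\{0\}$ throughout.

When a test fires at level $j$, the new space $V_{j+1}$ satisfies $\Pi_{j+1}\ell=\Pi_j\ell$. So at the end of a call, $u_j=\Pi_j\ell-\Pi_{j+1}\ell$ for every $j$. These vectors are orthogonal and sum to $\ell$. Each nonzero $u_j$ belongs to a test that did not fire, so that test has $|d|<8h$. The error is therefore

$$\Big|\sum_j\langle u_j,Y_j-y\rangle\Big|<8h\sigma\sqrt h=1.\qquad∎$$

### A.3 A Second-Derivative Bound for Every Record

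Fix a record. Let $F(y)$ be its likelihood when the oracle works with the vector $y$, averaged over the active words only. The function $F$ is positive, smooth and bounded.

**Lemma A.1.** *For every $y$ and every $v$ with $\|v\|\le1$,*

$$\frac{d^2}{ds^2}\ln F(y+s\sigma v)\ge-(15h)^2.$$

*Proof.* Since $y$ is arbitrary, it suffices to treat $s=0$. Primes denote derivatives in $s$. Put $\xi_\tau=|\langle w_\tau,v\rangle|\le1$. Each list is orthonormal, and the direction of a test that fires joins one of the lists $2,\dots,h+1$. Hence

$$\sum_{\text{measured }w}\langle w,v\rangle^2\le h+1,\qquad\sum_{\text{fired }\tau}\xi_\tau^2\le h.\tag{3}$$

**Step 1: reduction to tests that did not fire.** Let $f_\Omega$ be the likelihood when the set of active words is $\Omega$. Let $\mathbb E_*$ denote expectation under the posterior law of $\Omega$, which is proportional to $\Pr[\Omega]f_\Omega(y)$. Differentiating the finite mixture $F$ gives

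$$(\ln F)''=\mathrm{Var}_*\big[(\ln f_\Omega)'\big]+\mathbb E_*\big[(\ln f_\Omega)''\big]\ge\mathbb E_*\big[(\ln f_\Omega)''\big].$$

A measurement of $w$ contributes $-\langle w,v\rangle^2$ to $(\ln f_\Omega)''$. A blinded test contributes zero.

An unblinded test has log-probability $-\ln(1+\zeta)$, plus $\ln\zeta$ if it fired. The function $\ln\zeta$ is convex, and $\zeta''=\xi_\tau^2\zeta$. So the test contributes at least $-\zeta''/(1+\zeta)=-\psi_\tau\xi_\tau^2$.

Call a test *quiet* if it is unblinded and did not fire. By (3),

$$(\ln F)''\ge-(2h+1)-\mathbb E_*\sum_{\text{quiet }\tau}\psi_\tau\xi_\tau^2.\tag{4}$$

**Step 2: one word per scale.** For each $r$, we construct a word $W_r$ that covers every test with $\xi_\tau>3\rho_r$ and no test with $\xi_\tau\le\rho_r$.

Start from $\hat v=0$ and go through the tests in order. While $|\langle w_\tau,v-\hat v\rangle|>\rho_r$, add $\pm\rho_rw_\tau$ to $\hat v$, using the sign of this inner product, and write down the symbol $(\tau,\pm)$. Each addition lowers $\|v-\hat v\|^2$ by more than $\rho_r^2$, so there are at most $4^r$ additions. Pad the sequence with blanks.

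The resulting word satisfies $|\langle w_\tau,v-\hat v_\tau\rangle|\le\rho_r$ for every test. Both covering properties follow.

**Step 3: the posterior bound.** Let $H_r$ be the sum of $\psi_\tau$ over the quiet tests covered by $W_r$. Let $n_r$ be the number of fired tests covered by $W_r$. We claim that

$$\mathbb E_*H_r\le C_r:=\ln(1/\pi_r)+n_r\ln n+2.\tag{5}$$

Condition on the status of all other words. If $W_r$ is active, then $H_r=0$. Let $H$ be the value of $H_r$ when $W_r$ is inactive.

Activating $W_r$ changes only the factors of the tests that it newly blinds. The factor of such a test is multiplied by at least $1/n$ if the test fired. Otherwise it is multiplied by

$$\frac{1-1/n}{1-\psi_\tau}\ge(1-1/n)\,e^{\psi_\tau}.$$

There are at most $n$ tests, and $(1-1/n)^n\ge e^{-2}$. So activation multiplies the likelihood by at least $\exp(H-n_r\ln n-2)$.

The conditional posterior probability that $W_r$ is inactive is therefore at most $\min\{1,e^{C_r-H}\}$. Since $C_r\ge1$, we have $H\min\{1,e^{C_r-H}\}\le C_r$. This proves (5).

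**Step 4: summing the scales.** Every $\xi\in[0,1]$ satisfies

$$\xi^2\le9\rho_h^2+36\sum_{r=1}^h\rho_r^2\,\mathbf 1[\xi>3\rho_r].$$

Since $n\rho_h^2=1$, Steps 2 and 3 give

$$\mathbb E_*\sum_{\text{quiet }\tau}\psi_\tau\xi_\tau^2\le9+36\sum_{r=1}^h\rho_r^2C_r .$$

Here $\rho_r^2\ln(1/\pi_r)=2\ln(2n+1)\le4h$ and $\sum_r2\rho_r^2\le2/3$. By Step 2 and (3),

$$\sum_r\rho_r^2n_r\le\sum_{\text{fired }\tau}\ \sum_{r:\,\rho_r<\xi_\tau}\rho_r^2\le\frac43\sum_{\text{fired }\tau}\xi_\tau^2\le\frac{4h}3 .$$

As $\ln n=h\ln4$, we obtain $\sum_r\rho_r^2C_r\le6h^2+2/3$. Substituting into (4) gives

$$(\ln F)''\ge-(216h^2+2h+34)\ge-225h^2.\qquad∎$$

### A.4 Privacy of the Oracle (Theorem 5.2(b))

**Lemma A.2.** *Let $f:\mathbb R\to(0,\infty)$ be smooth and bounded, with $(\ln f)''\ge-\kappa^2$. Let $0<p<1$, $\theta=\ln(1/p)+2$ and $\eta=\kappa\sqrt{2\theta}$. Define*

$$\bar f(s)=\int\frac\eta2e^{-\eta|z|}f(s+z)\,dz,\qquad \tilde f=(1-p)f+p\bar f .$$

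*Then $|\tilde f'|\le2\eta\tilde f$.*

*Proof.* Differentiating the kernel gives $|\bar f'|\le\eta\bar f$. Fix $s$ and write $|f'(s)|=u\eta f(s)$. If $u\le2$, the claim follows at once.

Suppose $u>2$. By symmetry we may assume $f'(s)>0$. For $0\le z\le\eta/\kappa^2$ we have $\kappa^2z^2/2\le\theta$, so Taylor's theorem gives $f(s+z)\ge f(s)e^{u\eta z-\theta}$. Integrating over this interval,

$$\bar f(s)\ge f(s)\,e^{-\theta}\,\frac{e^{2\theta(u-1)}-1}{2(u-1)}.$$

Since $u>2$ and $\theta\ge1$,

$$e^{2\theta(u-1)}-1\ge e^{2\theta-2}\big(e^{2(u-1)}-1\big)\ge2e^{2\theta-2}u(u-1).$$

Hence $\bar f(s)\ge e^{\theta-2}uf(s)=uf(s)/p$, which means $|f'(s)|\le\eta p\bar f(s)$. It follows that $|\tilde f'(s)|\le2\eta p\bar f(s)\le2\eta\tilde f(s)$. ∎

To prove Theorem 5.2(b), fix a record, and let $A$ be the strategy at the oracle's last use. The likelihood of the record on histogram $x$ is $\mathbb E_zF(A(x+z))$.

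Let the neighboring histograms differ in coordinate $a$. Condition on all coordinates of $z$ except $z_a$, and let $z^-$ be $z$ with coordinate $a$ set to zero. Put

$$f(s)=F\big(A(x+z^-)+sAe_a\big).$$

Since $\|Ae_a\|\le\Gamma$, Lemma A.1 gives $(\ln f)''\ge-(15h\Gamma/\sigma)^2=-\kappa^2$. Averaging over $z_a$ turns $f$ into $\tilde f$. By Lemma A.2, $\tilde f(0)$ and $\tilde f(\pm1)$ are within a factor $e^{2\eta}$. Averaging over $z^-$ preserves this bound. Finally, for $h\ge4$,

$$2\eta=240\,\Gamma h^{5/2}\sqrt{2(\ln N+h\ln5+2)}\le\mathrm{cost}(\Gamma,h).\qquad∎$$

### A.5 The Offline Lower Bound (Theorem 7.1)

Let $Q_a$ be column $a$ of $Q$, and let $\Delta=\max_a\|Q_a\|_\infty$. We may assume $\Delta>0$.

**The entries are small.** Add $m=\lfloor2/\Delta\rfloor+1$ copies of a record whose column attains $\Delta$. The sets of accurate outputs before and after are disjoint, so group privacy gives $3/4\le e^{m\epsilon}(1/4+m\delta)$. This forces $m(\epsilon+\delta)>1/4$. Hence $\Delta\le16(\epsilon+\delta)\le2$.

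**One noise distribution.** Following [2], we average over tables. Draw $x$ uniformly from $\{1,\dots,b\}^N$. Let $\nu$ be the law of $\xi=\mathcal M(x)-Qx$, and let $\nu_a$ be the law of $\xi+Q_a$.

The laws of $x$ and $x-e_a$ are within total variation distance $1/b$. By privacy, each of $\nu$ and $\nu_a$ is therefore at most $e^\epsilon$ times the other, plus $\delta'=\delta+2/b$, on every event. Clipping the likelihood ratio gives

$$d\nu_a=r_a\,d\nu+d\theta_a,$$

where $e^{-\epsilon}\le r_a\le e^\epsilon$ and the signed measure $\theta_a$ has total variation norm at most $2\delta'$.

**A factorization.** Let $\chi(\xi)=e^{-\|\xi\|_\infty}$ and $Z=\int\chi\,d\nu\ge3/(4e)$. A change of variables gives

$$\int\xi_j\chi(\xi-Q_a)\,d\nu_a=\int\xi_j\chi(\xi)\,d\nu+ZQ_{ja}.$$

Therefore

$$ZQ_{ja}=\int\xi_j\chi(\xi)\left(\frac{\chi(\xi-Q_a)}{\chi(\xi)}\,r_a-1\right)d\nu+\int\xi_j\chi(\xi-Q_a)\,d\theta_a .$$

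The first term is an inner product in $L^2(\nu)$. One factor depends only on $j$ and is bounded by $1/e$. The other depends only on $a$ and is bounded by $e^{\epsilon+\Delta}-1$.

The second term is at most $2\delta'e^{\Delta-1}$ in absolute value, so its matrix has $\gamma_2$ norm at most $2\delta'e^{\Delta-1}\sqrt t$. Letting $b\to\infty$,

$$\gamma_2(Q)\le\tfrac43\big(e^{\epsilon+\Delta}-1+2\delta e^\Delta\sqrt t\big)=O(\epsilon+\delta\sqrt t).\qquad∎$$

### A.6 The Online Lower Bound (Theorem 7.2)

Order the domain. The analyst runs a binary search with threshold predicates, and moves to the lower half exactly when the reported count of records up to the midpoint exceeds $\alpha$.

(a) Put a binary tree on the intervals cut out by the $t$ thresholds [6]. Each record lies in $O(\log t)$ nodes, and each query is a sum of $O(\log t)$ nodes. This gives the bound on $\gamma_2$.

Adding Laplace noise of scale $O(\log t)/\epsilon$ to the $O(t)$ node counts is $(\epsilon,0)$-private. With probability at least $3/4$, every query then has error $O(\log^3t)/\epsilon$. This gives the bound on $\epsilon_{\rm off}$.

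(b) Let $D_a$ consist of $2\alpha$ copies of $a$. On $D_a$, the search ends at $a$ with probability at least $1/2$. Let $b=\ln(N/4)/(2\alpha)$, and let $E_a$ be the event that the search ends at $a$ and $B_t<b$.

Applying the privacy inequality $2\alpha$ times gives $\Pr[E_a\mid D_a]\le\frac N4\Pr[E_a\mid\emptyset]$. The $N$ events $E_a$ are disjoint, so $\Pr[E_a\mid D_a]\le1/4$ for some $a$. On this table, $B_t\ge b$ with probability at least $1/4$. ∎

## B Related Work

**Accuracy-first accounting.** Output-dependent costs were introduced by Ligett et al. [16], and budgets with adaptively chosen parameters by Rogers et al. [22]. Later filters combine the two [11, 23]. These results account for a given sequence of mechanisms, and for pure privacy they add the realized costs. Our saving comes from correlating the mechanisms.

CacheDP [19] and Turbo [14] reuse earlier answers to save budget. We know of no competitive guarantee for them. Private multiplicative weights [12] answers adaptive queries, but at a fixed tolerance its cost grows with the size of the table.

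**Online factorization.** The benchmark $\gamma_2$ and the plan of factoring queries online are due to Nikolov, Tang and Ullman [21]. For $t$ non-adaptive counting queries, their Theorem 1.2 gives an $(\epsilon,\delta)$-private mechanism with error in the counts

$$O\Big(\gamma_2\,(\log\gamma_2)^{1/2+c}\log^3N\,\sqrt{\log(t+1/\beta)\log(1/\delta)}\,\big/\epsilon\Big)$$

for any $c>0$. They ask whether a similar result holds for adaptive queries. Our bound allows adaptivity, has $\delta=0$, and depends on $\log N$ in place of $\log^3N$. Its dependence on $\log(t/\beta)$ is worse.

Nikolov and Tang [20] study adaptive linear queries and prove an $(\epsilon,\delta)$ lower bound based on binary search. We know that paper only from excerpts. We therefore claim no priority for adaptive competitive bounds under approximate privacy, or for Theorem 5.1, which serves here as a tool. Our claim is the pure guarantee of Theorem 6.1 with its nearly optimal dependence on $N$. Algorithm 2 uses the semidefinite formulation of [21], and its square-root update is related to that of AdaGrad [5].

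**Threshold tests.** Testing a prediction and paying mainly when it fails is the sparse vector technique [7, 12]. Versions that charge each individual separately [4, 13, 18] give approximate privacy. The blinding words replace their high-probability analysis with a bound for every record. Encoding the mistakes of an online learner as a small family of experts is an idea from online learning [1]. Step 2 of Lemma A.1 applies it to the perceptron.

**From approximate to pure privacy.** Mixing in a rare event to obtain pure privacy is an established idea; see [17]. Fitzsimons [9] uses likelihood envelopes to obtain pure privacy for offline query release. Lemma A.2 perturbs the input before the interaction starts, so it does not need to know the queries.
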